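# Federated Saddle Point Optimization with Inexact Clients: Optimal Rounds, Optimal Error Floor, and a Threshold at $\kappa^{-1/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in federated minimax training return inexact information, and their errors need not average out. For nonconvex–strongly-concave objectives, the FedMM theorem of Shen et al. (2021) gives convergence to a neighborhood of stationarity under bounded local residuals. We determine the best possible neighborhood and the number of rounds needed to reach it. We also allow larger errors: the server may receive the gradient with an adversarial error of size $\delta+\alpha\|\nabla f\|$.

Let $L$ be the smoothness constant, $\kappa$ the dual condition number and $\Delta$ the initial gap. For $\alpha\le 10^{-4}\kappa^{-1/2}$, our method finds a point with primal gradient norm at most $\varepsilon+O(\kappa\delta)$ in
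$$O\big(\sqrt\kappa\,(1+\alpha\kappa)^2L\Delta\,\varepsilon^{-2}+\kappa\big)$$
rounds. The floor $\kappa\delta$ and the leading term are both optimal up to universal constants. For every $\alpha\in(0,1)$, every randomized protocol needs, in high dimension, at least a constant times the leading term multiplied by $\exp(c(\alpha^2\kappa)^{1/9})$. This holds with any number of local steps. The largest relative error that permits polynomial complexity is therefore $\kappa^{-1/2}$, up to logarithmic factors.

## 1 Introduction

Federated learning trains a common model on data that remain with the clients, and its main cost is the number of communication rounds. In adversarial domain adaptation, training is a minimax problem between a feature extractor $\omega$ and a domain classifier $\psi$. Clients may hold entirely different domains. They also do a limited amount of local work, so what they report is biased.

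Shen et al. (2021) proposed the primal–dual method FedMM for this setting. Write $\Phi(\omega)=\max_\psi f(\omega,\psi)$. Their main theorem assumes that each client objective is smooth and strongly concave in $\psi$, and that local problems are solved up to a gradient residual $\delta_0$. It bounds the long-run average of $\|\nabla\Phi\|^2$ by a problem-dependent multiple of $\delta_0^2$. The constants contain high powers of the problem parameters.

Later work improved the rates, and with exact gradients the optimal complexity is now known to be of order $\sqrt\kappa L\Delta/\varepsilon^2$ (Section 6). Those results assume exact gradients or unbiased noise. They leave two questions about persistent errors open. Can the optimal rate and the smallest error floor be attained together? How large may the error be in proportion to the gradient?

**FedAMA.** We answer both questions with a different method, Federated Anchored Momentum Ascent (FedAMA), and with lower bounds for all methods. FedAMA ties $\omega$ to an anchor, runs momentum ascent in $\psi$, and moves the anchor every $O(\sqrt\kappa)$ rounds.

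**Contributions.**

- We prove a convergence theorem that is optimal in both the rate and the error floor, with universal constants and no logarithmic factor in either (Theorems 1–3). It applies under the hypotheses of the FedMM theorem. It also covers relative errors and Byzantine clients, and it needs strong concavity only of the average objective.
- We show that relative error $\alpha\le10^{-4}\kappa^{-1/2}$ multiplies the round complexity by exactly $\Theta((1+\alpha\kappa)^2)$.
- We show that slightly larger errors make the problem intractable. In smooth nonconvex minimization, by contrast, gradient descent tolerates any fixed $\alpha<1$.

For small $\varepsilon$ and $\delta\le c\varepsilon/\kappa$, the results are as follows.

| Relative error | Rounds, in units of $L\Delta/\varepsilon^2$ |
|---|---|
| $0<\alpha\lesssim\kappa^{-1}$ | $\Theta(\sqrt\kappa)$ |
| $\kappa^{-1}\lesssim\alpha\le10^{-4}\kappa^{-1/2}$ | $\Theta(\alpha^2\kappa^{5/2})$ |
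| $\alpha\ge\kappa^{-1/2}\ln^5\kappa$ | superpolynomial in $\kappa$ |
| fixed $\alpha>0$ | at least $\exp(\Omega(\kappa^{1/9}))$ |

## 2 Centralized Nonconvex–Strongly-Concave Optimization

Write $z=(\omega,\psi)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Norms are Euclidean, and $c,C$ denote positive universal constants that may change between lines.

Suppose that $\nabla f$ is $L$-Lipschitz and that $f(\omega,\cdot)$ is $\mu$-strongly concave. Put
$$\kappa=L/\mu,\qquad \psi^\star(\omega)=\arg\max_\psi f(\omega,\psi),\qquad \Phi(\omega)=f(\omega,\psi^\star(\omega)).$$
It is standard that $\psi^\star$ is $\kappa$-Lipschitz and that $\nabla\Phi(\omega)=\nabla_\omega f(\omega,\psi^\star(\omega))$ is $2\kappa L$-Lipschitz (Lin et al., 2020a). Since $\|\psi-\psi^\star(\omega)\|\le\|\nabla_\psi f(z)\|/\mu$,
$$\|\nabla\Phi(\omega)\|\le\|\nabla_\omega f(z)\|+\kappa\|\nabla_\psi f(z)\|.\tag{1}$$
The goal is a point at which $\|\nabla\Phi\|$ is small.

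## 3 Federated Formulation with Inexact Clients

With $N$ clients, the problem is
$$\min_\omega\max_\psi\ f(\omega,\psi),\qquad f=\frac1N\sum_{i=1}^Nf_i.$$
In a round of our method, the server broadcasts a point $z$ and aggregates the replies into a vector $g(z)=(g_\omega(z),g_\psi(z))$. We require only that
$$\|g(z)-\nabla f(z)\|\le\delta+\alpha\|\nabla f(z)\|.\tag{2}$$
The error may be adversarial and may depend on the whole history.

### 3.1 Sources of Error

A FedMM client receives $z=(\omega,\psi)$ and approximately solves the saddle point problem for
$$\mathcal L_i=f_i(\omega_i,\psi_i)+\langle\lambda_i,\omega_i-\omega\rangle+\tfrac{\mu_1}2\|\omega_i-\omega\|^2-\langle\beta_i,\psi_i-\psi\rangle-\tfrac{\mu_2}2\|\psi_i-\psi\|^2 .$$
It then updates $\lambda_i\leftarrow\lambda_i+\mu_1(\omega_i-\omega)$ and $\beta_i\leftarrow\beta_i+\mu_2(\psi_i-\psi)$. Such a solver, used as a black box, supplies (2).

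**Proposition 1 (Local residuals).** *Let each $\nabla f_i$ be $L$-Lipschitz and let $\mu_1,\mu_2\ge4L$. Suppose that every local solve ends with $\|\nabla_{(\omega_i,\psi_i)}\mathcal L_i\|\le\delta_0$, where $\delta_0>0$. Then finitely many local solves and one round of communication give (2) with $\delta=3\delta_0$ and $\alpha=0$.*

Relative errors arise naturally when some clients send arbitrary vectors. In that case $f$ denotes the average over the set $\mathcal H$ of honest clients.

**Proposition 2 (Byzantine clients).** *Let $|\mathcal H|=N-b$ with $b\le N/4$, and suppose that*
$$\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla f_i(z)-\nabla f(z)\|^2\le\zeta^2+B^2\|\nabla f(z)\|^2 .$$
*Then one round gives (2) with $\delta=\zeta\sqrt{8b/N}$ and $\alpha=B\sqrt{8b/N}$.*

Both propositions are proved in Appendix A.7.

## 4 FedAMA Algorithm

Dividing $f$ and all replies by $L$, we take $L=1$.

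Inequality (1) indicates the difficulty: an error in $\nabla_\psi f$ is magnified by $\kappa$ in $\nabla\Phi$. For $\alpha\gg1/\kappa$, the resulting estimate of $\nabla\Phi$ need not give a descent direction. We therefore descend on the Moreau envelope of $\Phi$, where the magnification is only $\sqrt\kappa$, and return to $\Phi$ at the end.

For an anchor $a$, let
$$F_a(\omega,\psi)=f(\omega,\psi)+\|\omega-a\|^2 .$$
Set $\eta=1/32$ and $\theta=1/(8\sqrt\kappa)$. A **momentum step** takes $(\omega,\psi,v)$ to $(\omega^+,\psi^+,v^+)$ in five rounds:
$$\begin{aligned}
&w=\frac{\psi+\theta v}{1+\theta},\qquad \omega_0=\omega,\qquad \omega_{j+1}=a-\tfrac12g_\omega(\omega_j,w)\quad(j=0,1,2,3),\\
&\omega^+=\omega_4,\qquad q=g_\psi(\omega^+,w),\\
&\psi^+=w+\eta q,\qquad v^+=(1-\theta)v+\theta w+\frac\eta\theta\,q .
\end{aligned}$$
A **plain step** is the same with $w=\psi$ and without $v$. An **epoch** sets $v=\psi$ and then makes $\lceil240\sqrt\kappa\rceil$ momentum steps with a fixed anchor.

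**Algorithm 1 (FedAMA).** The inputs are $z^0=(\omega^0,\psi^0)$, $\kappa$, an integer $T\ge1$, and the bounds $\Delta,\Delta'$ of Assumption 4 below.

1. *Warm-up.* Set $a_1=\omega^0$ and $s_0=\Delta$. From $z^0$, run $\lceil\ln(19\kappa\Delta'/\Delta)\rceil$ epochs with anchor $a_1$.
2. *Descent.* For $t=1,\dots,T$, run one epoch with anchor $a_t$ from the current pair, and call the result $(\omega^t,\psi^t)$. Set $a_{t+1}=\omega^t$ and $s_t=\|a_{t+1}-a_t\|^2+s_{t-1}/2$.
3. *Selection.* Choose $\tau\in\{1,\dots,T\}$ minimizing $s_\tau$. Return to $(\omega^\tau,\psi^\tau)$ and to the anchor $a_\tau$.
4. *Refinement.* With this anchor, run $\lceil\ln\kappa\rceil$ epochs and then $\lceil\kappa\rceil$ plain steps. Output $\widehat\omega$, the point $\omega^+$ of the plain step with the smallest $\|q\|$.

The algorithm does not need to know $\delta$ or $\alpha$.

## 5 Convergence Analysis

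**Assumption 1 (Lipschitz gradient).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Strong concavity).** $f(\omega,\cdot)$ is $\mu$-strongly concave for every $\omega$.

**Assumption 3 (Inexact replies).** Every aggregate satisfies (2).

**Assumption 4 (Initial gaps).** $\Phi(\omega^0)-\inf\Phi\le\Delta$ and $\Phi(\omega^0)-f(z^0)\le\Delta'$, where $0<\Delta\le\Delta'$.

Shen et al. impose the first two assumptions on every client, whereas we need them only for the average. Proposition 1 derives the third from their residual bound. The fourth holds for some $\Delta,\Delta'$ whenever $\Phi$ is bounded below.

In the next three lemmas, Assumptions 1–4 hold, $L=1$, and $\alpha\le10^{-4}\kappa^{-1/2}$. Define
$$\omega_a(\psi)=\arg\min_\omega F_a(\omega,\psi),\qquad \Psi_a(\psi)=\min_\omega F_a(\omega,\psi),\qquad \mathcal M(a)=\max_\psi\Psi_a(\psi).$$
Let $\psi_a$ maximize $\Psi_a$, and put $\omega_a^\star=\omega_a(\psi_a)$. We use the quantities
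$$\begin{aligned}
&\Gamma_a(\psi)=\mathcal M(a)-\Psi_a(\psi),&& E_a(\omega,\psi)=\Gamma_a(\psi)+\|\omega-\omega_a(\psi)\|^2,\\
&G_a=2\|\omega_a^\star-a\|,&& \nu_a=\delta+\alpha G_a .
\end{aligned}$$
The first lemma says that, for a fixed anchor, the error (2) acts like an additive error of size $\nu_a$.

**Lemma 1 (Fixed anchor).** *Let $E$ and $E'$ be the values of $E_a$ before and after an epoch. Then*
$$E'\le10^{-3}E+5120\,\kappa\nu_a^2.\tag{3}$$
*For a plain step, the corresponding bound is*
$$E'\le(1+1/\kappa)E-\|q\|^2/64+144\,\nu_a^2.\tag{4}$$

The proof is in Appendix A.3. The term $\kappa\alpha^2G_a^2$ contained in (3) is small enough to be paid for by the descent of $\mathcal M$. This gives the next lemma, proved in Appendix A.4.

**Lemma 2 (Selected anchor).** $\ G_{a_\tau}^2+E_{a_\tau}(\omega^\tau,\psi^\tau)\le C(\Delta/T+\kappa\delta^2)$.

The refinement then reduces the dual gradient to the level of the error, as shown in Appendix A.5.

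**Lemma 3 (Refinement).** $\ \|\nabla\Phi(\widehat\omega)\|\le C\big(G_{a_\tau}+\kappa\nu_{a_\tau}+\sqrt{\Delta/T}\big)$.

Appendix A.6 combines these lemmas into the convergence theorem.

**Theorem 1 (Convergence on $\Phi$).** *Let Assumptions 1–4 hold with $0\le\alpha\le10^{-4}\kappa^{-1/2}$. FedAMA uses at most $C\big(\sqrt\kappa\,T+\kappa+\sqrt\kappa\ln(\Delta'/\Delta)\big)$ rounds, and for every admissible sequence of errors,*
$$\|\nabla\Phi(\widehat\omega)\|\le C(1+\alpha\kappa)\sqrt{\frac{L\Delta}T}+C\kappa\delta .$$
*In particular, $\|\nabla\Phi(\widehat\omega)\|\le\varepsilon+C\kappa\delta$ after*
$$O\Big(\sqrt\kappa\,(1+\alpha\kappa)^2\frac{L\Delta}{\varepsilon^2}+\kappa+\sqrt\kappa\ln\frac{\Delta'}{\Delta}\Big)\ \text{ rounds.}$$

**Remark.** Under the hypotheses of the FedMM theorem, Proposition 1 and Theorem 1 give
$$\|\nabla\Phi(\widehat\omega)\|^2=O\big(\sqrt\kappa L\Delta/R+\kappa^2\delta_0^2\big)$$
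after $R\ge C(\kappa+\sqrt\kappa\ln(\Delta'/\Delta))$ rounds. The guarantee concerns a single identified point.

Under Proposition 2, if $B^2b/N\le10^{-9}/\kappa$, we reach $\varepsilon+O(\kappa\zeta\sqrt{b/N})$. The leading term of the round count is then $O(\sqrt\kappa(1+\kappa^2B^2b/N)L\Delta/\varepsilon^2)$.

### 5.1 Lower Bounds

An *$(R,M)$-protocol* has $R$ rounds. In each round:

- the server sends arbitrary messages to the clients;
- each client $i$ makes at most $M$ adaptive queries to its own oracle, which answers a point $z$ with a vector within distance $\delta+\alpha\|\nabla f(z)\|$ of $\nabla f_i(z)$;
- each client sends an arbitrary message to the server.

The server then outputs $\widehat\omega$. The oracles are the only access to the objectives. Computation, memory and shared randomness are unrestricted. FedAMA with averaged replies is a protocol with $M=1$. We take $z^0=0$ and $\Delta'=\Delta$.

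**Theorem 2 (Rounds).** *There is a universal $c>0$ with the following property. Let $N\ge2$, $M\ge1$, $\kappa\ge400$, $0<\alpha<1$ and $0<\varepsilon^2\le cL\Delta$, and suppose that*
$$R\le c\,\sqrt\kappa\,(1+\alpha\kappa)^2\,\frac{L\Delta}{\varepsilon^2}\,\exp\!\big(c\,(\alpha^2\kappa)^{1/9}\big).$$
*In sufficiently large dimension, for every $(R,M)$-protocol there are an instance satisfying Assumptions 1, 2 and 4 and admissible oracles with $\delta=0$ such that $\|\nabla\Phi(\widehat\omega)\|>\varepsilon$ with probability at least $9/10$. In this instance every $f_i$ is $L$-smooth and $\mu$-strongly concave in $\psi$.*

**Theorem 3 (Error floor).** *Let $\kappa\ge2$, $\alpha=0$ and $0<\delta^2\le2\mu\Delta$. For every protocol, with any number of rounds, there are an instance satisfying Assumptions 1, 2 and 4 and admissible oracles such that $\|\nabla\Phi(\widehat\omega)\|\ge\kappa\delta/2$ with probability at least $1/2$.*

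Both proofs are in Appendix B, which also shows that the two floors in the preceding remark are optimal.

**Remark.** Let $\kappa\ge400$, $0<\alpha\le10^{-4}\kappa^{-1/2}$, $\delta\le c\varepsilon/\kappa$ and $\varepsilon^2\le cL\Delta/\sqrt\kappa$. Then Theorems 1 and 2 match, and the round complexity is
$$\Theta\big(\sqrt\kappa(1+\alpha\kappa)^2L\Delta/\varepsilon^2\big).$$

The exponential factor has the following origin. In the usual chain constructions, every link lowers $\Phi$, so $\Delta$ limits the length of the chain. We add dual shortcuts, arranged in a tree of depth $m$, which restore the lost value. A stretch of $2^m$ links then lowers $\Phi$ by only $O(m+1)$. At most $m$ shortcuts cross any position of the chain, so a small error hides them.

## 6 Related Work

FedMM builds on FedPD (X. Zhang et al., 2020). Local descent ascent methods were analyzed by Deng and Mahdavi (2021) and Sharma et al. (2022). W. Shen et al. (2023) improved the dependence on $\kappa$ by smoothing. The last three works assume unbiased stochastic gradients.

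With exact gradients, Lin et al. (2020b) and S. Zhang et al. (2021) attain $\sqrt\kappa L\Delta/\varepsilon^2$ up to logarithms. Li et al. (2021) and S. Zhang et al. (2021) prove lower bounds of this order. M. Zhang et al. (2026) obtain matching bounds, without logarithms in the leading term, for Moreau and game stationarity; see also Wu et al. (2026). Peng et al. (2026) prove finite-sum lower bounds for arbitrary randomized algorithms. We claim no novelty for the rate at $\alpha=\delta=0$. The proximal outer loop comes from this line of work. Acceleration on a partially optimized objective is related to Kovalev and Gasnikov (2022), and our potential extends that of Nesterov (2004).

Absolute and relative gradient errors are classical in minimization (Polyak, 1987; Devolder et al., 2014). The closest minimax work that we know is by Vasin et al. (2025), who find relative-error thresholds for particular methods on strongly convex–strongly concave problems. Vasin and Gasnikov (2026) show that relative errors degrade acceleration in strongly convex minimization, where the complexity nevertheless stays polynomial. We know of no earlier matching bounds, or superpolynomial lower bound, for nonconvex–strongly-concave problems under (2).

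The Byzantine model of Proposition 2 and the argument for its floor follow work on minimization by Karimireddy et al. (2022) and Allouah et al. (2023). The aggregator is the least trimmed squares estimator (Rousseeuw, 1984).

The proof of Theorem 2 uses three known devices:

- chains hidden by random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020);
- alternate links assigned to different clients (Arjevani and Shamir, 2015);
- dual paths of length about $\sqrt\kappa$ (Li et al., 2021; S. Zhang et al., 2021).

M. Zhang et al. (2026) also use a chain that alternates primal and dual coordinates. The new ingredient is the system of hidden shortcuts, whose pattern is the binary indexed tree of Fenwick (1994).

## 7 Conclusions

Persistent additive errors force a floor of order $\kappa\delta$, and this floor can be approached at the optimal error-free rate. Relative errors cost only a constant factor up to order $1/\kappa$ and a factor $(\alpha\kappa)^2$ up to order $1/\sqrt\kappa$. Shortly beyond that, they rule out polynomial complexity.

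Three questions remain. We have no upper bound for $\alpha>10^{-4}\kappa^{-1/2}$, and we do not claim that the exponent $1/9$ is sharp. We do not know whether the additive $O(\kappa)$ in Theorem 1 is necessary. Finally, Theorem 2 concerns adversarial oracle errors, and a fixed set of Byzantine clients might permit fewer rounds.

## Appendix A: Convergence Analysis for FedAMA

### A.1 Notation

In A.1–A.6 we have $L=1$ and $\mu=1/\kappa$. While the anchor is fixed, we omit it from $F,\Psi,\mathcal M,\Gamma,E,G,\nu$. For one step, let $e$ be the largest error norm in its five rounds, and put
$$\rho=\|\omega-\omega_a(\psi)\|,\qquad \sigma=\|\omega^+-\omega_a(\psi)\|,\qquad r=\|\omega^+-\omega_a(w)\|.$$
Let $V=E+\frac\mu4\|v-\psi_a\|^2$ for a momentum step, and $V=E$ for a plain step. A superscript $+$ marks values after the step. Note that
$$\eta/\theta=2\theta/\mu=\sqrt\kappa/4,\qquad \theta^2/\mu=\eta/2 .$$

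### A.2 Basic Properties of FedAMA

The function $F(\cdot,\psi)$ is $1$-strongly convex and $3$-smooth. Its minimizer $\omega_a(\psi)$ is the fixed point of the $\frac12$-contraction $\omega\mapsto a-\frac12\nabla_\omega f(\omega,\psi)$, so $\omega_a$ is $1$-Lipschitz.

The function $\Psi$ is $\mu$-strongly concave. Its gradient is $\nabla_\psi f(\omega_a(\psi),\psi)$, which is $2$-Lipschitz. Both partial gradients of $F$ vanish at $(\omega_a^\star,\psi_a)$, so this is a saddle point, and
$$\mathcal M(a)=\min_\omega\{\Phi(\omega)+\|\omega-a\|^2\}=\Phi(\omega_a^\star)+\|\omega_a^\star-a\|^2.\tag{5}$$
Moreover,
$$\|\psi-\psi_a\|^2\le2\Gamma/\mu,\qquad \|\nabla\Psi(\psi)\|^2\le4\Gamma,\qquad \|\omega_a(\psi)-\omega_a^\star\|^2\le2\Gamma.\tag{6}$$
The last bound follows from $\mathcal M\ge F(\omega_a^\star,\psi)\ge\Psi(\psi)+\frac12\|\omega_a^\star-\omega_a(\psi)\|^2$.

**Proposition 3 (Size of the errors).** *At every point queried in a step, $\|\nabla f\|\le G+8\sqrt V+e$. Consequently,*
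$$e\le2\nu+16\alpha\sqrt V,\qquad e^2\le8\nu^2+512\alpha^2V .$$

*Proof.* The contraction gives
$$\|\omega_j-\omega_a(w)\|\le2^{-j}\|\omega-\omega_a(w)\|+e\qquad(0\le j\le4).\tag{7}$$
Hence $(\omega_j,w)$ is within distance $\rho+3\|w-\psi\|+e$ of $(\omega_a(\psi),\psi)$. By (6),
$$\|\nabla f(\omega_a(\psi),\psi)\|\le2\|\omega_a(\psi)-a\|+\|\nabla\Psi(\psi)\|\le G+5\sqrt V .$$
In a momentum step, $\|w-\psi\|\le\theta\|v-\psi\|\le\theta(2+\sqrt2)\sqrt{V/\mu}\le\sqrt V/2$. In a plain step, $w=\psi$. Since $\rho\le\sqrt V$, the first claim follows. Then (2) gives $e\le\nu+8\alpha\sqrt V+\alpha e$, and $\alpha\le1/2$ finishes the proof. ∎

**Proposition 4 (One step).** *For either kind of step,*
$$E^+\le\mathcal M-F(\omega^+,w)-\frac\eta2\|q\|^2+\frac{\rho^2+\sigma^2}{15}+18e^2.\tag{8}$$

*Proof.* The triangle inequality gives $\|\omega-\omega_a(w)\|\le\rho+\sigma+r$. By (7) with $j=4$, we get $r\le(\rho+\sigma+16e)/15$. Therefore
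$$5r^2\le(\rho^2+\sigma^2)/15+17.1e^2.\tag{9}$$
Let $p=\nabla_\psi f(\omega^+,w)$ and $\rho_+=\|\omega^+-\omega_a(\psi^+)\|$, so that $\rho_+\le r+\eta\|q\|$. Smoothness in each variable gives
$$\Psi(\psi^+)\ge F(\omega^+,\psi^+)-\tfrac32\rho_+^2\ge F(\omega^+,w)+\eta\langle p,q\rangle-\tfrac{\eta^2}2\|q\|^2-\tfrac32\rho_+^2 .$$
Since $\|p-q\|\le e$, we have $\eta\langle p,q\rangle\ge(\eta-\eta^2/2)\|q\|^2-e^2/2$. Thus
$$E^+=\mathcal M-\Psi(\psi^+)+\rho_+^2\le\mathcal M-F(\omega^+,w)-(\eta-6\eta^2)\|q\|^2+5r^2+e^2/2 .$$
Now use (9) and $\eta-6\eta^2\ge\eta/2$. ∎

**Proposition 5 (Moving the anchor).** *Let $E=E_a(\omega,\psi)$, $a'=\omega$ and $d=\|a'-a\|$. Then*
$$G_a^2\le8d^2+24E,\qquad \mathcal M(a')\le\mathcal M(a)-\tfrac12d^2+6E,\qquad E_{a'}(\omega,\psi)\le33E+13d^2 .$$

*Proof.* By (6), $\|\omega-\omega_a^\star\|^2\le(\rho+\sqrt{2\Gamma})^2\le3E$, which gives the first claim. By (5),
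$$\mathcal M(a')\le\mathcal M(a)-\|\omega_a^\star-a\|^2+\|\omega_a^\star-\omega\|^2\le\mathcal M(a)-\tfrac12d^2+2\|\omega_a^\star-\omega\|^2,$$
which gives the second.

When the anchor equals $\omega$, strong convexity yields
$$E_{\omega}(\omega,\psi)\le\mathcal M(\omega)-f(\omega,\psi)+\tfrac32\|\nabla_\omega f(\omega,\psi)\|^2.\tag{10}$$
Here $f(\omega,\psi)=F_a(\omega,\psi)-d^2\ge\mathcal M(a)-\Gamma-d^2$ and $\|\nabla_\omega f(\omega,\psi)\|\le3\rho+2d$. So the right side of (10) is at most $6E+\frac12d^2+\Gamma+27\rho^2+12d^2$. This gives the third claim. ∎

### A.3 Proof of Lemma 1

*Plain step.* We have $F(\omega^+,w)\ge\Psi(\psi)+\sigma^2/2$, so (8) gives $E^+\le E-\|q\|^2/64+18e^2$. Proposition 3 and $9216\alpha^2\le1/\kappa$ give (4).

*Momentum step.* With $p=\nabla_\psi f(\omega^+,w)$, strong convexity in $\omega$ and strong concavity in $\psi$ give
$$\begin{aligned}
\Psi(\psi)+\tfrac12\sigma^2&\le F(\omega^+,\psi)\le F(\omega^+,w)+\langle p,\psi-w\rangle,\\
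\mathcal M&\le F(\omega^+,\psi_a)\le F(\omega^+,w)+\langle p,\psi_a-w\rangle-\tfrac\mu2\|w-\psi_a\|^2 .
\end{aligned}$$
Put $\bar v=(1-\theta)v+\theta w$. Since $\psi-w=\theta(w-v)$,
$$(1-\theta)(\psi-w)+\theta(\psi_a-w)=\theta(\psi_a-\bar v).$$
Adding the two inequalities with weights $1-\theta$ and $\theta$ therefore yields
$$\mathcal M-F(\omega^+,w)\le(1-\theta)\big(\Gamma-\tfrac12\sigma^2\big)+\theta\langle p,\psi_a-\bar v\rangle-\tfrac{\theta\mu}2\|w-\psi_a\|^2.\tag{11}$$
The update of $v$ gives
$$\tfrac\mu4\|v^+-\psi_a\|^2=\tfrac\mu4\|\bar v-\psi_a\|^2-\theta\langle q,\psi_a-\bar v\rangle+\tfrac\eta2\|q\|^2.\tag{12}$$
By Young's inequality and convexity of the squared norm,
$$\begin{aligned}
\theta\langle p-q,\psi_a-\bar v\rangle&\le\tfrac{\theta\mu}8\|\bar v-\psi_a\|^2+\tfrac{\sqrt\kappa}4e^2,\\
\tfrac\mu4\big(1+\tfrac\theta2\big)\|\bar v-\psi_a\|^2&\le\tfrac\mu4\big(1-\tfrac\theta2\big)\|v-\psi_a\|^2+\tfrac{\theta\mu}2\|w-\psi_a\|^2 .
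\end{aligned}$$
Add (8), (11) and (12), and apply these two bounds. The terms in $\|q\|^2$ and $\|w-\psi_a\|^2$ cancel, and the coefficient of $\sigma^2$ is negative. We obtain
$$V^+\le(1-\theta/2)V+20\sqrt\kappa\,e^2 .$$
Since $10240\sqrt\kappa\,\alpha^2\le\theta/4$, Proposition 3 gives
$$V^+\le\Big(1-\frac1{32\sqrt\kappa}\Big)V+160\sqrt\kappa\,\nu^2 .$$
An epoch starts with $V\le\frac32E$, by (6). It therefore ends with
$$E'\le\tfrac32\exp(-7.5)\,E+5120\kappa\nu^2,$$
which implies (3). ∎

### A.4 Proof of Lemma 2

Put $X=20480\kappa\delta^2$. Since $\nu_a^2\le2\delta^2+2\alpha^2G_a^2$, inequality (3) implies
$$E'\le10^{-3}(E+G_a^2)+X/2.\tag{13}$$

*Warm-up.* By (5), $G_{a_1}^2\le4\Delta$ and $\mathcal M(a_1)\le\Phi(\omega^0)$. Smoothness of $\Phi$ and strong concavity give
$$\|\nabla_\omega f(z^0)\|\le\|\nabla\Phi(\omega^0)\|+\|\psi^0-\psi^\star(\omega^0)\|\le\sqrt{4\kappa\Delta}+\sqrt{2\kappa\Delta'} .$$
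Hence $E_{a_1}(z^0)\le19\kappa\Delta'$ by (10). Iterating (13) shows that the warm-up ends with $E_{a_1}\le2\Delta+X$.

*Descent.* Let $\bar E_t$ and $E_t$ be the values of $E_{a_t}$ before and after epoch $t$, and let $d_t=\|a_{t+1}-a_t\|$. We claim that
$$\bar E_t\le15s_{t-1}+33X,\qquad E_t\le s_t/30+X.\tag{14}$$
The first bound holds for $t=1$. Suppose that it holds for $t$. Then (13) and Proposition 5 give
$$0.976E_t\le10^{-3}(15s_{t-1}+8d_t^2)+0.533X\le0.03s_t+0.533X,$$
which implies the second bound. Proposition 5 then gives $\bar E_{t+1}\le33E_t+13d_t^2\le15s_t+33X$. This completes the induction.

Let $S=\sum_{t=1}^Ts_t$. The recursion for $s_t$ gives $\sum_td_t^2\ge(S-\Delta)/2$. Summing the descent inequality of Proposition 5, and using $\mathcal M\ge\inf\Phi$ and (14), we get
$$\frac{S-\Delta}4\le\frac12\sum_td_t^2\le\Delta+6\sum_tE_t\le\Delta+\frac S5+6TX .$$
Thus $s_\tau\le S/T\le25\Delta/T+120X$. The lemma follows from (14) and $G_{a_\tau}^2\le8s_\tau+24E_\tau$. ∎

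### A.5 Proof of Lemma 3

Fix the anchor $a_\tau$ and put $\bar\nu=\nu+\kappa^{-1}\sqrt{\Delta/T}$. By (3) and Lemma 2, the refinement epochs end with
$$E\le E_\tau/\kappa+C\kappa\nu^2\le C\kappa\bar\nu^2 .$$
By (4), a bound $E\le C\kappa\bar\nu^2$ persists through the $\lceil\kappa\rceil$ plain steps. Summing (4) over these steps gives $\sum\|q\|^2\le C\kappa\bar\nu^2$. The selected step therefore has $\|q\|\le C\bar\nu$.

For that step, Proposition 3 and $\alpha\sqrt\kappa\le1$ give $e\le C\bar\nu$. Hence
$$\|\nabla_\psi f(\widehat\omega,w)\|\le C\bar\nu,\qquad \|\nabla_\omega f(\widehat\omega,w)\|\le G+C\sqrt\kappa\,\bar\nu .$$
By (1), $\|\nabla\Phi(\widehat\omega)\|\le G+C\kappa\bar\nu$. ∎

### A.6 Proof of Theorem 1

We have $G_a+\kappa\nu_a=(1+\alpha\kappa)G_a+\kappa\delta$ and $(1+\alpha\kappa)\sqrt\kappa\le2\kappa$. Lemmas 2 and 3 therefore give the gradient bound for $L=1$. For general $L$, apply this to $f/L$.

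The number of rounds is
$$5\big(\lceil\ln(19\kappa\Delta'/\Delta)\rceil+T+\lceil\ln\kappa\rceil\big)\lceil240\sqrt\kappa\rceil+5\lceil\kappa\rceil .$$
This has the stated order because $\sqrt\kappa\ln\kappa\le\kappa$. For the last statement, take $T=\lceil C^2(1+\alpha\kappa)^2L\Delta/\varepsilon^2\rceil$. ∎

### A.7 Proofs of Propositions 1 and 2

*Proposition 1.* The client keeps $z$ fixed and repeats the local solve and the multiplier update. Let $g$ and $g^+$ be consecutive values of $(-\lambda_i,\beta_i)$, and let $z_i$ be the local solution. The update rules give
$$g^+=\nabla f_i(z_i)-\nabla\mathcal L_i(z_i),\qquad \|z_i-z\|\le\|g^+-g\|/(4L).$$
So the distances $e,e^+$ of $g,g^+$ from $\nabla f_i(z)$ satisfy
$$e^+\le\delta_0+\|g^+-g\|/4\le\delta_0+(e^++e)/4 .$$
Thus $e^+\le e/3+4\delta_0/3$, and these distances have upper limit at most $2\delta_0$. The test $\|g^+-g\|\le8\delta_0$ is therefore met after finitely many repetitions, and at that point $e^+\le3\delta_0$. The server averages the vectors $g^+$. ∎

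*Proposition 2.* Honest clients send their gradients. In each coordinate, the server chooses a set $S$ of $N-b$ replies of least variance and returns their mean. Write $m_A$ and $\sigma_A^2$ for the mean and variance of that coordinate over a set $A$.

For nonempty $I\subseteq A$, the variance between the groups $I$ and $A\setminus I$ is at most $\sigma_A^2$. Equivalently,
$$(m_I-m_A)^2\le\frac{|A\setminus I|}{|I|}\sigma_A^2 .$$
Apply this with $I=S\cap\mathcal H$ to both $A=S$ and $A=\mathcal H$. We have $|I|\ge N/2$, $|A\setminus I|\le b$ and $\sigma_S\le\sigma_{\mathcal H}$. Hence $(m_S-m_{\mathcal H})^2\le(8b/N)\sigma_{\mathcal H}^2$. Summing over coordinates proves the claim. ∎

## Appendix B: Lower Bounds

### B.1 Notation

Symbols introduced here are local to this appendix. Put
$$s=\alpha\sqrt\kappa,\qquad \ell=\max\{1,\lfloor(s/10^4)^{2/9}\rfloor\},\qquad m=\ell-1,\qquad n=\Big\lfloor\frac{\sqrt\kappa}{20\ell^{7/2}}\Big\rfloor,$$
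$$L_0=100\ell^4,\qquad \mu_0=\frac1{4\ell^3n^2},\qquad \kappa_0=L_0/\mu_0=400\ell^7n^2 .$$
If $\ell=1$, then $n\ge1$ because $\kappa\ge400$. If $\ell\ge2$, then $s\ge10^4\ell^{9/2}$, so $n\ge250\ell/\alpha$. In both cases,
$$n\ge\max\{1,240m/\alpha\},\qquad \kappa/4\le\kappa_0\le\kappa,\qquad s^2\le10^8(2\ell)^9,\qquad \ell^9\le(1+\alpha\kappa)^2.\tag{15}$$

Let $K\ge1$ be an integer, to be chosen in B.5. Put $J=(K+1)2^m$ and $D=nJ$. Split $\{1,\dots,D\}$ into the blocks $I_t=\{(t-1)n+1,\dots,tn\}$ for $1\le t\le J$.

For $0\le t\le J$, the *height* $h(t)$ is the largest $h\le m$ such that $2^h$ divides $t$. Call $t$ a *root* if $h(t)=m$. Every other $t$ has the *parent* $\pi(t)=t+2^{h(t)}\le J$. We need three facts.

- **(T1)** We have $h(\pi(t))>h(t)$, so the *path* $t,\pi(t),\pi(\pi(t)),\dots$ has at most $\ell$ elements. Each index $b$ has at most $m$ children, all of the form $b-2^h$ with $h<m$.
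- **(T2)** For any real $k$, at most $m$ non-roots satisfy $t\le k<\pi(t)$. Indeed, the intervals $[t,\pi(t))$ of a given height are disjoint.
- **(T3)** If $t$ is not a root, then $\pi(t)$ lies on the path from $t+1$. Indeed, that path begins $t+1,t+2,t+4,\dots,t+2^{h(t)}$.

Define the scalar functions
$$Q(x)=\int_0^x\min\{1,\max\{0,\xi-1\}\}\,d\xi,\qquad P(x)=x-Q(x),\qquad W(x)=2\ell^4\min\{x,0\}^2 .$$
For $x\le1$ we have $Q(x)=0$ and $P(x)=x$. For $x\ge1$ we have $Q(x)\ge0$ and $1\le P(x)\le3/2$. The derivatives $P'$ and $Q'$ are nonnegative and $1$-Lipschitz, and they sum to $1$. Also $W'\le0$.

### B.2 The Chain with Shortcuts

For $x=(x_0,\dots,x_{D-1})$ and $u=(u_1,\dots,u_D)$, let $\bar u_t$ be the mean of $u$ on $I_t$. We use the conventions $u_0=\bar u_0=1$, and $\bar u_{\pi(t)}=0$ when $t$ is a root. Define
$$\begin{aligned}
H(x,u)={}&\sum_{t=0}^{J-1}\Big[(\bar u_{\pi(t)}-u_{tn})P(x_{tn})+(u_{tn+1}-\ell-1)Q(x_{tn})+W(x_{tn})\Big]\\
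&+\sqrt n\sum_{1\le j<D,\ n\nmid j}x_j(u_{j+1}-u_j).
\end{aligned}$$
The terms $\bar u_{\pi(t)}P(x_{tn})$ are the shortcuts.

**Lemma 4 (No early stationary point).** *If $u$ vanishes on $I_J$, then $\|\nabla_xH(x,u)\|\ge1/2$ for every $x$.*

*Proof.* Suppose that the norm is less than $1/2$. For $n\nmid j$ we have $\partial H/\partial x_j=\sqrt n(u_{j+1}-u_j)$. By Cauchy–Schwarz, any two entries of $u$ in the same block then differ by less than $1/2$.

Call $t$ *active* if $\bar u_t\ge\ell-h(t)$. The index $0$ is active and $J$ is not. Let $t<J$ be the largest active index. Then
$$u_{tn}\ge\ell-h(t)-\tfrac12,\qquad \bar u_{\pi(t)}\le\ell-h(t)-1,\qquad u_{tn+1}\le\ell+\tfrac12 .$$
For a root, the middle bound holds by convention. For a non-root, it holds because $\pi(t)$ is inactive and has greater height. The last bound holds because $t+1$ is inactive. It follows that
$$\partial H/\partial x_{tn}\le-\tfrac12P'(x_{tn})-\tfrac12Q'(x_{tn})+W'(x_{tn})\le-\tfrac12,$$
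a contradiction. ∎

**Lemma 5 (Small total descent).** *For every $x$ there is $u\in[0,2\ell]^D$ with*
$$H(x,u)-\tfrac{\mu_0n}2\|u\|^2\ge-4\ell(K+1).$$

*Proof.* Let $\mathcal A=\{t<J:x_{tn}>1\}$. Let $\mathcal C$ be the union of the paths from $t+1$ over $t\in\mathcal A$. By (T1), $|\mathcal C|\le\ell|\mathcal A|$. On $I_t$, let $u$ take the constant value
$$U_t=\begin{cases}\ell+1+h(t),&t\in\mathcal C,\\0,&t\notin\mathcal C.\end{cases}$$
The second sum in $H$ vanishes. Every $Q$-term is nonnegative, because $Q(x_{tn})>0$ implies $t+1\in\mathcal C$. It remains to bound the $P$- and $W$-terms.

There are $K+1$ roots below $J$, and each contributes at least $-3\ell$.

A non-root $t$ contributes $\gamma_tP(x_{tn})+W(x_{tn})$, where $\gamma_t=U_{\pi(t)}-U_t$. The set $\mathcal C$ is closed under taking parents. Hence $\gamma_t=0$ if $\pi(t)\notin\mathcal C$, and $1\le\gamma_t\le2\ell$ otherwise. There are three cases.

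- If $x_{tn}>1$, then $\pi(t)\in\mathcal C$ by (T3), and the contribution is at least $1$.
- If $0\le x_{tn}\le1$, the contribution is nonnegative.
- If $x_{tn}<0$, the contribution is at least $-\gamma_t^2/(8\ell^4)\ge-1/(2\ell^2)$. It can be negative only when $\pi(t)\in\mathcal C$, which holds for at most $m|\mathcal C|\le\ell^2|\mathcal A|$ indices.

Altogether,
$$H(x,u)\ge\big(|\mathcal A|-(K+1)\big)-|\mathcal A|/2-3\ell(K+1).$$
Finally, $\frac{\mu_0n}2\|u\|^2\le2\mu_0n^2\ell^2|\mathcal C|\le|\mathcal A|/2$. ∎

### B.3 The Client Objectives

Since $H$ is affine in $u$, we can write
$$H(x,v/\sqrt n)=\sum_{j=1}^D\big[r_j(x_{j-1})+v_j\Lambda_j(x)\big].$$
Here $r_j=W-(\ell+1)Q-\mathbf 1_{j=1}P$ if $n\mid j-1$, and $r_j=0$ otherwise. The coefficients are
$$\Lambda_j(x)=\Lambda_j^{\rm in}(x_{j-1})-\Lambda_j^{\rm out}(x_j)+n^{-3/2}\sum_{t\text{ non-root}:\ j\in I_{\pi(t)}}P(x_{tn}),$$
$$\Lambda_j^{\rm in}(\xi)=\begin{cases}Q(\xi)/\sqrt n,&n\mid j-1,\\ \xi,&\text{otherwise},\end{cases}\qquad
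\Lambda_j^{\rm out}(\xi)=\begin{cases}P(\xi)/\sqrt n,&n\mid j,\\ \xi,&\text{otherwise},\end{cases}$$
with the outgoing term omitted for $j=D$. For $y\in\mathbb R^D$, put
$$\varphi_j(x,y)=r_j(x_{j-1})+\max_{0\le v\le2\ell\sqrt n}\Big\{v\Lambda_j(x)-\tfrac12(v-y_j)^2\Big\}.$$
This is concave in $y$, being a partial maximum of a jointly concave function of $(v,y)$. The maximizer $v_j$ is the projection of $y_j+\Lambda_j(x)$ onto $[0,2\ell\sqrt n]$. By Danskin's theorem,
$$\nabla_x\varphi_j=\nabla_xr_j+v_j\nabla\Lambda_j,\qquad \partial\varphi_j/\partial y_j=v_j-y_j.\tag{16}$$

Add one primal coordinate $x_*$ and one dual coordinate $y_*$. Client $i$ holds
$$f_i^0=w_i\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\varphi_j(x,y)+y_*\Big(\ell^4x_*+\frac\alpha{16}\Big)-\frac{\mu_0}2\big(\|y\|^2+y_*^2\big).$$
The weight $w_i\le3$ is $N$ divided by the number of clients with the parity of $i$. Thus each $\varphi_j$ has weight one in the average $f^0$. Let $\Phi^0$ be the primal function of $f^0$.

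**Lemma 6 (Problem constants).** *Each $f_i^0$ is $L_0$-smooth and $\mu_0$-strongly concave in $(y,y_*)$. Both gaps of Assumption 4 at the origin are at most*
$$\Delta_0=4\ell(K+1)+\alpha^2/(512\mu_0).$$

*Proof.* Strong concavity follows from the concavity of the $\varphi_j$.

The Jacobians of the incoming and outgoing parts of $\Lambda$ have norm at most $1$. The Jacobian of the shortcut part has entries of size at most $n^{-3/2}$, with at most $m$ nonzero entries per row and $n$ per column. Its norm is therefore at most $\sqrt m/n\le1$. So $\Lambda$ is $3$-Lipschitz, and the vector of maximizers is a $4$-Lipschitz function of $(x,y)$.

Fix $v\in[0,2\ell\sqrt n]^D$ and a set $S$ of indices. The function $\sum_{j\in S}(r_j+v_j\Lambda_j)$ is a sum of functions of single coordinates of $x$. Its gradient has Lipschitz constant at most
$$4\ell^4+(\ell+1)+1+3\cdot2\ell\le13\ell^4 .$$
By (16), the gradient of $\sum_{j\in S}\varphi_j$ has Lipschitz constant at most $13\ell^4+3\cdot4+5\le30\ell^4$. Multiplying by $w_i$ and adding the quadratic terms gives at most $100\ell^4$.

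Taking $y=v=\sqrt n\,u$ and $y_*=0$, with $u$ from Lemma 5, shows that $\Phi^0\ge-4\ell(K+1)$. Also $r_j(0)=\Lambda_j(0)=0$. Hence $f^0(0)=0$ and $\Phi^0(0)=\alpha^2/(512\mu_0)$. ∎

### B.4 Hiding the Shortcuts

Let $\mathcal V_k$ be the subspace on which $x_*=y_*=0$ and all coordinates with index greater than $k$ vanish. Let $\Pi_k$ be the orthogonal projection onto it.

**Lemma 7.** *Let $0\le k<K2^mn$ and $z\in\mathcal V_k$, with primal part $(x,0)$. Then*
$$\|\nabla f^0(z)\|\ge\tfrac12,\qquad \|\nabla\Phi^0(x,0)\|\ge\varepsilon_0:=\max\Big\{\frac12,\frac{\alpha\kappa_0}{1600}\Big\}.$$
*If also $k\equiv i\pmod2$, then $\|(I-\Pi_k)\nabla f_i^0(z)\|\le\alpha/8$.*

*Proof.* Let $j\in I_J$. Then $j-1\ge K2^mn>k$, and every child of $J$ exceeds $K2^m$. Hence $\Lambda_j(x)=0$. Since $y_j=0$, also $v_j=0$. By (16), $\nabla_xf^0(z)=\nabla_xH(x,v/\sqrt n)$, and Lemma 4 gives the first bound.

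The maximization defining $\Phi^0$ separates over the dual coordinates, and its solution has $y_j=0$ whenever $\Lambda_j(x)=0$. The same argument therefore gives $\|\nabla_x\Phi^0(x,0)\|\ge1/2$. In addition,
$$\frac{\partial\Phi^0}{\partial x_*}(x,0)=\frac{\ell^4\alpha}{16\mu_0}=\frac{\alpha\kappa_0}{1600}.$$
This proves the second bound.

For the last claim, note that the terms $\varphi_j$ with $j\le k$ depend only on coordinates of index at most $k$. Every other term of client $i$ has $j\ge k+2$. For such $j$, the coordinates $x_{j-1},x_j,y_j$ vanish, and $r_j'(0)=0$. If $j\in I_b$, it follows that
$$0\le v_j\le\tfrac32n^{-3/2}m_b,$$
where $m_b$ counts the children $t$ of $b$ with $t\le k/n$. All these blocks have $b>k/n$, so $\sum_bm_b\le m$ by (T2). The vector of these $v_j$ thus has norm at most $3m/(2n)$.

By (16) and the Lipschitz bound on $\Lambda$, the sum of these terms has gradient norm at most $\sqrt{10}\cdot3m/(2n)\le5m/n$. The only other component outside $\mathcal V_k$ is $\partial f_i^0/\partial y_*=\alpha/16$. By (15), the total is at most $15m/n+\alpha/16\le\alpha/8$. ∎

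### B.5 Proof of Theorem 2

We first show that every protocol with $R<K2^mn$ rounds fails on a rotated copy of the instance. We then rescale.

*Rotation.* Let $A,B\in\mathbb R^{d\times(D+1)}$ be independent uniformly random matrices with orthonormal columns. Define
$$F_i(\omega,\psi)=f_i^0(A^\top\omega,B^\top\psi)+\tfrac12\|(I-AA^\top)\omega\|^2-\tfrac12\|(I-BB^\top)\psi\|^2 .$$
Let $F$ be the average and $\Phi_F$ its primal function. The conclusions of Lemma 6 remain valid. We identify $\mathcal V_k$ and $\Pi_k$ with their images under the embedding.

At level $k$, decompose a point orthogonally as $z=z_k+z_{\rm h}+z_\perp$. Here $z_k=\Pi_kz$, the part $z_{\rm h}$ lies along the remaining columns, and $z_\perp$ is orthogonal to all columns.

*Simulated replies.* In round $t$, give client $i$ the level $k\in\{t-1,t\}$ with $k\equiv i\pmod2$. Answer its query $z$ by
$$\tilde g_i(z)=\Pi_k\nabla F_i(z_k)+\Sigma(z-z_k),\qquad\text{where }\Sigma(\omega,\psi)=(\omega,-\psi).$$
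This reply depends only on $z$ and on the columns spanning $\mathcal V_k$.

Run the protocol with these replies. By induction on rounds and on local queries, each query of level $k$ is a function of the random seed and the columns spanning $\mathcal V_k$. The same holds for the point $(\widehat\omega,0)$, to which we give level $R$.

Conditionally on these data, the remaining columns are uniform in the orthogonal complement. Hence
$$\mathbb E\|z_{\rm h}\|^2\le\frac{D+1}{d-D-1}\|z-z_k\|^2 .$$
Put $\chi=\alpha/(4\kappa_0L_0)$. Apply Markov's inequality and a union bound over at most $NRM+1$ points. For $d$ large enough, with probability at least $9/10$, all of them satisfy $\|z_{\rm h}\|\le\frac\chi2\|z-z_k\|$, and hence
$$\|z_{\rm h}\|\le\chi\|z_\perp\|.\tag{17}$$

*The replies are admissible.* Assume (17). We have $\nabla F(z)=\nabla F(z_k+z_{\rm h})+\Sigma z_\perp$, and the two terms are orthogonal. Therefore $\|z_{\rm h}\|\le\chi\|\nabla F(z)\|$. By Lemma 7,
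$$\|\nabla F(z)\|\ge\tfrac12-L_0\chi\|\nabla F(z)\|,$$
so $\|\nabla F(z)\|\ge1/4$. The last part of Lemma 7 now gives
$$\|\tilde g_i(z)-\nabla F_i(z)\|\le\frac\alpha8+(L_0+1)\|z_{\rm h}\|\le\alpha\|\nabla F(z)\| .$$

Define the actual oracle to return $\tilde g_i(z)$ when this reply is admissible, and $\nabla F_i(z)$ otherwise. It is always admissible. On the event above, the actual run coincides with the simulated one.

*The output is not stationary.* The gradient $\nabla\Phi_F(\widehat\omega)$ has the orthogonal component $\widehat\omega_\perp$, and $\nabla\Phi_F$ is $2\kappa_0L_0$-Lipschitz. By (17) and Lemma 7,
$$\|\nabla\Phi_F(\widehat\omega)\|\ge\varepsilon_0-2\kappa_0L_0\chi\|\nabla\Phi_F(\widehat\omega)\| .$$
Thus $\|\nabla\Phi_F(\widehat\omega)\|\ge\varepsilon_0/2$. By averaging, there are fixed $A,B$ for which this holds with probability at least $9/10$ over the seed.

*Scaling.* Put
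$$f_i(z)=\frac{L\lambda^2}{L_0}F_i(z/\lambda),\qquad \lambda=\frac{4\varepsilon L_0}{L\varepsilon_0}.$$
Relative errors are unchanged. Each $f_i$ is $L$-smooth and strongly concave with modulus $L/\kappa_0\ge\mu$. The lower bound on the gradient at the output becomes $2\varepsilon$.

By (15), $L_0\Delta_0\le C\ell^9K$ and $\varepsilon_0\ge c(1+\alpha\kappa)$. Both initial gaps are therefore at most
$$\frac{16\varepsilon^2L_0\Delta_0}{L\varepsilon_0^2}\le\frac{C_1\ell^9K}{Z}\,\Delta,\qquad\text{where } Z=(1+\alpha\kappa)^2\frac{L\Delta}{\varepsilon^2}$$
and $C_1$ is universal. Choose $K=\lfloor Z/(C_1\ell^9)\rfloor$, so that Assumption 4 holds. If $\varepsilon^2\le L\Delta/C_1$, then $K\ge1$ by (15). Finally,
$$K2^mn\ge c\,Z\sqrt\kappa\;2^\ell\ell^{-25/2}\ge c'Z\sqrt\kappa\,\exp\big(c's^{2/9}\big)$$
for a universal $c'>0$, because $\ell\ge\frac12(s/10^4)^{2/9}$. Since $s^{2/9}=(\alpha^2\kappa)^{1/9}$, a small enough constant in the statement ensures $R<K2^mn$. ∎

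### B.6 Proof of Theorem 3

On $\mathbb R\times\mathbb R$, let
$$f^\circ=\tfrac L2\omega\psi-\tfrac\mu2\psi^2,\qquad f^\pm=f^\circ\pm\delta\psi .$$
Either all clients hold $f^+$ or all hold $f^-$. Both functions are $L$-smooth, since $\kappa\ge2$. Their primal functions are $\Phi^\pm(\omega)=(L\omega/2\pm\delta)^2/(2\mu)$, so both initial gaps equal $\delta^2/(2\mu)\le\Delta$.

The reply $\nabla f^\circ$ is admissible for both instances, and with it the output has the same distribution in both. The derivatives of $\Phi^+$ and $\Phi^-$ differ by $\kappa\delta$ at every point. So for one of the two signs, the derivative at the output has size at least $\kappa\delta/2$ with probability at least $1/2$. ∎

The same pair applies to both settings of Section 3.1. An exact FedMM local solution for $f^\circ$ has residual $\delta$ for each of $f^\pm$.

In the Byzantine setting with $b\ge1$, put $\gamma=\zeta\sqrt{(N-b)/b}$. Let $N-2b$ clients behave as $f^\circ$, let $b$ behave as $f^\circ+\gamma\psi$, and let $b$ behave as $f^\circ-\gamma\psi$. Either of the last two groups may be the dishonest one. In each case the honest gradients have variance at most $\zeta^2$, and the honest average is $f^\pm$ with $\delta=\zeta\sqrt{b/(N-b)}$. This gives the floor $\Omega(\kappa\zeta\sqrt{b/N})$ whenever this $\delta$ satisfies $\delta^2\le2\mu\Delta$.
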